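\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\newcommand{\noi}{\noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\title{Sharp bounds for quadratic loss minimization in a semi-Markov modulated market with wealth-dependent jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\parskip6pt

\begin{abstract}
\noi In quadratic loss minimization an investor steers terminal wealth towards a fixed target. Deshpande (2014) proposed a feedback rule for this problem in a semi-Markov modulated jump-diffusion whose jump sizes may depend on wealth. We show that the rule is then not optimal in general and study how far it can be improved, for zero interest rate and time-independent coefficients. Given bounds on the Sharpe ratio, we find the exact worst-case ratio of its loss to the minimal loss at every horizon. The other results assume an explicit bound on the jumps. If the coefficients are periodic in wealth and the Sharpe ratio is nonconstant in every regime, the rule loses a factor exponential in the horizon. If the coefficients are constant far from the target, we bound the decay rate of the minimal loss from both sides. The bounds meet under monotonicity and ordering conditions, and the rate can vary continuously with initial wealth. When the regimes share one Sharpe profile up to a factor and jumps are small, a least concave majorant gives the rate, up to a relative error of the order of the jump size.
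\end{abstract}

\section{Introduction}

Quadratic loss minimization asks for a portfolio whose terminal wealth is closest in mean square to a target. With constant coefficients and no interest, the best position is the shortfall from the target times the ratio of mean to variance of the return. The loss then decays exponentially in the horizon, at a rate equal to the squared Sharpe ratio. This article examines both statements when the law of the return depends on the investor's own wealth.

Framstad et al.\ \cite{Fr} solved a quadratic portfolio problem for jump-diffusions by a sufficient maximum principle. Markov switching was treated by Zhou and Yin \cite{ZY}, Donnelly \cite{Do}, Zhang et al.\ \cite{Zh} and recently Wu et al.\ \cite{Wu}, and general semimartingale prices by \v{C}ern\'y and Kallsen \cite{CK}. In these portfolio problems returns do not depend on wealth. Nonlinear wealth equations have been studied by duality under convexity assumptions, see Cuoco and Cvitani\'c \cite{CC} and Ji \cite{Ji}. Deshpande \cite[Section 6]{De} considers a semi-Markov modulated market in which the jump size is a bounded function of wealth, with no convexity. He concludes that it is optimal to insert the current mean and variance into the classical formula. We call this the \emph{local rule}.

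We show that this conclusion fails, and we measure the failure. The interest rate is zero throughout. To describe the results, suppose that all regimes have the same coefficients, and let $k(x)$ be the squared Sharpe ratio at shortfall $x$.

Among markets with $\alpha\le k\le\beta$, the supremum of the factor by which the local rule can be beaten at horizon $T$ is exactly $e^{(\beta-\alpha)T}$ (Theorem 4.1). The remaining results use a bound on the jumps, (A2) below. For periodic coefficients the local rule is beaten by a factor at least $e^{(A-B)T-o(T)}$, where $A$ and $B$ are weighted arithmetic and harmonic means of $k$ (Theorem 4.2). Theorem 5.1 concerns coefficients that are constant far from the target, where $k=k^\infty$. It gives lower bounds valid for every portfolio. Up to a relative error of the order of the jump size, the minimal loss from initial shortfall $z>0$ decays at the rate
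\begin{equation}\label{rate}
R(z)=\max\Big\{k^\infty,\ \tfrac12\widehat K'(z)\Big\},
\end{equation}
where $\widehat K$ is the least concave majorant of $K(x)=\int_0^xk$ on $[0,\infty)$. For jumps of fixed size the rate is exactly $\max\{k^\infty,\cE(z)\}$, provided the local entropy rate $\cE$ defined in (\ref{entropy}) is nonincreasing. The rate of the local rule never exceeds $k^\infty$.

The factor $\frac12$ in (\ref{rate}) is familiar from the problem of reaching a goal by a deadline, solved for wealth-independent coefficients by Kulldorff \cite{Ku} and Browne \cite{Br}. The link between shortfall probabilities and entropy appears in Stutzer \cite{St} and F\"ollmer and Schachermayer \cite{FS}. Our tools are verification arguments and the correctors of periodic homogenization \cite{BLP}. To our knowledge the worst-case ratio, the comparison of the two means and the wealth-dependent decay rates are new.

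Sections 2 and 3 fix the notation and the control problem. Section 4 contains the bounds for the local rule, and Section 5 the long run behaviour of the value function. Section 6 applies the theorems to explicit markets from the class of \cite{De}.

\section{Mathematical Preliminaries}

The following notation is used throughout.\\
$\mathcal X=\{1,\dots,M\}$: the set of regimes.\\
$c\vee c'$: the componentwise maximum of $c,c'\in\R^M$.\\
$C$: a positive constant, independent of the horizon $T$, that may change from line to line.\\
$F_T\lesssim G_T$: $\limsup_{T\to\infty}T^{-1}\log(F_T/G_T)\le0$.\\
$F_T\approx G_T$: both $F_T\lesssim G_T$ and $G_T\lesssim F_T$.

Let $\theta$ be a semi-Markov process on $\mathcal X$, started in a fixed state at age zero, whose holding time densities are bounded by a constant $\bar f$. Let $W$ be a Brownian motion. Let $N$ be a Poisson random measure with marks in $\Gamma$ and intensity $\nu(d\gamma)dt$, where $\nu=\lambda\pi$, $0<\lambda<\infty$ and $\pi$ is a probability measure. Its compensated version is $\tilde N$. These three objects are independent and generate the filtration. We write $E^\theta$ for expectation given the whole path of $\theta$, and $n(T)$ for the number of switches in $[0,T]$. For $c\in\R^M$ put
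\[
I_t(c)=\int_0^tc_{\theta(s)}\,ds,\qquad D_T(c)=E\,e^{-I_T(c)}.
\]

\noi{\bf Lemma 2.1} \textit{For $c\in\R_+^M$ there is $C$ such that, for all $T,\delta\ge0$,}
\[
E\big[(1+n(T))e^{-I_T(c)}\big]\le C(1+T)D_T(c),\qquad
E\,e^{-\delta n(T)-I_T(c)}\ge\tfrac12e^{-\delta C(1+T)}D_T(c).
\]
\textit{Proof} Given the past, each holding time has Laplace transform at most $1/e$ at $s=e\bar f$. Hence $P(n(T)\ge j)\le e^{sT-j}$. Since $D_T(c)\ge e^{-T\max_i c_i}$, for large $C$ we have $E[1+n(T);\,n(T)>C(1+T)]\le D_T(c)/2$. Both claims follow by splitting on this event.\qed

\noi{\bf Remark 2.1} If all $c_i$ equal $\rho$, then $D_T(c)=e^{-\rho T}$. In general, changing each $c_i$ by at most $\varepsilon$ changes $\log D_T(c)$ by at most $\varepsilon T$. We use this to pass to limits in the relation $\lesssim$.

\section{The control problem}

Let $X$ be the wealth, $d$ the target and $h$ the amount held in the stock. We express the coefficients as functions of the shortfall $Z=d-X$. With $i=\theta(t-)$,
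\begin{equation}\label{state}
dZ(t)=-h(t)\Big[\mu_i(Z(t))\,dt+\sigma_i\,dW(t)+\int_\Gamma g_i(Z(t-),\gamma)\tilde N(dt,d\gamma)\Big],\qquad Z(0)=z>0.
\end{equation}
The market (6.15) of \cite{De}, with zero interest and time-independent coefficients, is the case
\begin{equation}\label{class}
\mu_i(x)=\sigma_i\bar m_i-\int_\Gamma g_i(x,\gamma)\pi(d\gamma),\qquad \bar m_i\ge0,\quad g_i>-1.
\end{equation}
Our bounds do not need (\ref{class}), but all our examples satisfy it. The next assumption is always in force.

\noi{\bf Assumption (A1)} \textit{For each $i$, $\sigma_i>0$ and $\inf\mu_i>0$. The functions $\mu_i$ and $g_i(\cdot,\gamma)$ are bounded and Lipschitz, uniformly in $\gamma$.}

A predictable $h$ is admissible if $E\int_0^Th^2dt<\infty$ and (\ref{state}) has a unique strong solution. Then $E\sup_{t\le T}Z(t)^2<\infty$. Locally Lipschitz feedbacks of linear growth are admissible, and no sign constraint is put on wealth. The value function is
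\[
V_T(z)=\inf_hE\,Z(T)^2.
\]
Define the local variance, the squared Sharpe ratio and the local rule by
\[
v_i(x)=\sigma_i^2+\int_\Gamma g_i(x,\gamma)^2\nu(d\gamma),\qquad
k_i=\frac{\mu_i^2}{v_i},\qquad
h_i^{\rm loc}(x)=\frac{\mu_i(x)}{v_i(x)}\,x.
\]
Let $L_T(z)$ be the value of $EZ(T)^2$ under the local rule.

\noi{\bf Remark 3.1} The local rule is (6.28)--(6.29) of \cite{De} with one correction. The jump integral in (6.29) is multiplied there by a function $\phi$, and we multiply it by the intensity $\lambda$. So corrected, the rule is optimal when the coefficients do not depend on wealth (Theorem 4.1 with $\alpha=\beta$). The failure studied here has a different source: the adjoint equation (6.17) of \cite{De} omits the derivative of $g$ with respect to wealth.

Some results need the following bound. It prevents the feedbacks we use from jumping across the target.

\noi{\bf Assumption (A2)}
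\[
\kappa:=\max_i\frac{\sup|g_i|\,\sup\mu_i^2}{\sigma_i^2\,\inf\mu_i}<1.
\]

For a number $h$, the generator of (\ref{state}) in regime $i$ is
\[
\cL_i^h\Phi(x)=-h\mu_i\Phi'(x)+\tfrac12h^2\sigma_i^2\Phi''(x)
+\int_\Gamma\big[\Phi(x-hg_i)-\Phi(x)+hg_i\Phi'(x)\big]d\nu,
\]
with coefficients evaluated at $x$. It vanishes at $h=0$, and it is convex in $h$ when $\Phi$ is convex.

\noi{\bf Lemma 3.1} \textit{(i) Let $\Phi_i\in C^2(\R)$ satisfy $0\le\Phi_i\le C(1+x^2)$, $\Phi_j\ge e^{-\delta}\Phi_i$ and $\cL_i^h\Phi_i\ge-c_i\Phi_i$ for all $i,j,x,h$. Then under every admissible control}
\[
E^\theta\Phi_{\theta(T)}(Z(T))\ge\Phi_{\theta(0)}(z)\,e^{-\delta n(T)-I_T(c)}.
\]
\textit{(ii) Suppose that an admissible feedback $h_i(x)$ keeps $Z$ in an open interval on which $\Phi\ge0$ is $C^2$ and $\cL_i^{h_i(x)}\Phi(x)\le-c_i\Phi(x)$. Then $E\Phi(Z(T))\le\Phi(z)D_T(c)$.}

\noi\textit{Proof} Condition on the path of $\theta$. By independence, $W$ and $N$ remain a Brownian motion and a Poisson measure. In (i), It\^o's formula shows that $e^{\delta n(t)+I_t(c)}\Phi_{\theta(t)}(Z(t))$ is a local submartingale between switches, and it does not decrease at a switch. It is dominated by a multiple of $1+\sup Z^2$, so it is a submartingale. In (ii), $e^{I_t(c)}\Phi(Z(t))$ is a nonnegative local supermartingale.\qed

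\section{Sharp bounds for the local rule}

We first find the worst case at a fixed horizon.

\noi{\bf Theorem 4.1} (Worst-case ratio) \textit{Let $0<\alpha_i\le\beta_i$. If $\alpha_i\le k_i(x)\le\beta_i$ for all $i,x$, then}
\begin{equation}\label{basic}
z^2D_T(\beta)\le V_T(z)\le L_T(z)\le z^2D_T(\alpha).
\end{equation}
\textit{For every $T,z>0$ and every law of $\theta$ as in Section 2, the supremum over these markets, with $\sigma_i$ and $\nu$ free to vary, is}
\[
\sup\frac{L_T(z)}{V_T(z)}=\frac{D_T(\alpha)}{D_T(\beta)}.
\]
\textit{It is approached by markets of the form (\ref{class}) with two jump marks and smooth coefficients.}

\noi\textit{Proof} We have $\cL_i^hx^2=-2h\mu_ix+h^2v_i\ge-k_ix^2$, with equality for the local rule. Lemma 3.1 gives (\ref{basic}).

For sharpness we make the market poor at the points visited by the local rule and good at those visited by a rival. Take $\lambda>2\max\beta_i$, let $\pi$ be uniform on $\Gamma=\{-1,1\}$, and let $\mu_i\equiv\mu$ be a small positive constant. For small $\sigma\ge0$ put
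\[
G(k,\sigma,\gamma)=\frac\mu\lambda+\gamma\Big(\frac{\mu^2/k-\sigma^2}{\lambda}-\frac{\mu^2}{\lambda^2}\Big)^{1/2}.
\]
Then $\int G\,d\nu=\mu$ and $\sigma^2+\int G^2d\nu=\mu^2/k$. Given smooth functions $k_i$ with values in $[\alpha_i,\beta_i]$, set $\sigma_i=\sigma$ and $g_i(x,\gamma)=G(k_i(x),\sigma,\gamma)$. This market has squared Sharpe ratios $k_i$ and local rule $k_i(x)x/\mu$. For $\sigma>0$ and small $\mu$ it satisfies (\ref{class}). The rival uses the feedback $s\beta_ix/\mu$, where $0<s<1$.

Suppose first that $\sigma=0$. The drift cancels the compensator, so $Z$ moves only at the jumps of $N$. Define two pure jump processes started at $z$. At a jump with mark $\gamma$ in regime $i$, the process $Z^1$ is multiplied by $1-\alpha_iG(\alpha_i,0,\gamma)/\mu$. The process $Z^2$ is multiplied by $1-s\beta_iG(\alpha_i,0,\gamma)/\mu$ at the first jump, and by $1-s\beta_iG(\beta_i,0,\gamma)/\mu$ at later jumps.

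The formula for $\cL_i^hx^2$ gives $EZ^1(T)^2=z^2D_T(\alpha)$. After the first jump, the second moment of $Z^2$ decays at rate $(2s-s^2)\beta_i$ in regime $i$. As $\lambda\to\infty$, the first jump time tends to $0$ and the first multiplier is $1+O(\lambda^{-1/2})$. Thus $EZ^2(T)^2$ is as close as we wish to $z^2D_T(\beta)$ for a large $\lambda$ and all $s$ near $1$. Fix such a $\lambda$.

Let $P_n$ be the finite set of values that $Z^1$ can take after at most $n$ jumps. Let $P_n'$ be the set of values that $Z^2$ can take after $1,\dots,n$ jumps. Since $\lambda>2\max\beta_i$, the values of $G$ above are nonzero. Each element of $P_n'$ is therefore a nonconstant polynomial in $s$, while $P_n$ does not depend on $s$. Choosing $s$ outside a countable set, we get $P_n\cap P_n'=\emptyset$ for all $n$.

Choose $k_i$ equal to $\alpha_i$ on $P_n$, equal to $\beta_i$ on $P_n'$, and constant outside a bounded interval. If $N$ has at most $n$ jumps in $[0,T]$, the local rule produces $Z^1$ and the rival produces $Z^2$. All four processes are bounded in absolute value by $zC^{N([0,T]\times\Gamma)}$, with $C$ independent of $n$. So the two losses converge to $EZ^1(T)^2$ and $EZ^2(T)^2$ as $n\to\infty$.

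Finally fix a large $n$ and let $\sigma\downarrow0$. The coefficients of both feedback equations converge locally uniformly, with uniform local Lipschitz and linear growth bounds. The solutions converge in probability and have bounded fourth moments, so both losses converge. A small $\sigma>0$ gives the required market.\qed

These markets have a small Brownian part and depend on $T$. We next show that a single market satisfying (A2) can separate the local rule from the optimum exponentially.

\noi{\bf Assumption (A3)} \textit{Outside a bounded interval, the functions $\mu_i$ and $g_i(\cdot,\gamma)$ agree with periodic functions on $\R$ having a common period.}

Write $\av{\cdot}$ for the mean over a period far from the target, and put
\[
A_i=\frac{\av{v_ik_i}}{\av{v_i}}=\frac{\av{\mu_i^2}}{\av{v_i}},\qquad
B_i=\frac{\av{v_i}}{\av{v_i/k_i}}.
\]
By the Cauchy--Schwarz inequality $A_i\ge B_i$, with equality only if $k_i$ is constant far from the target. We call $h_i(x)=A_ix/\mu_i(x)$ the \emph{averaged rule}.

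\noi{\bf Theorem 4.2} (Arithmetic and harmonic means) \textit{Assume (A1)--(A3).\\
(a) For fixed $T$, $V_T(z)/z^2\to D_T(A)$ and $L_T(z)/z^2\to D_T(B)$ as $z\to\infty$.\\
(b) For fixed $z>0$, the loss of the averaged rule is at most $C(1+T)D_T(A)$, while $L_T(z)\gtrsim D_T(B)$. In particular}
\[
L_T(z)/V_T(z)\gtrsim\exp\big(T\min_i(A_i-B_i)\big).
\]

\noi\textit{Proof} Define $\chi_i$ and $\xi_i$, with zero value and slope at $0$, by
\[
\tfrac12\sigma_i^2\chi_i''=\mu_i^2/A_i-v_i,\qquad
\tfrac12\sigma_i^2\xi_i''=v_i-B_iv_i/k_i.
\]
Outside a bounded interval the right sides are periodic with mean zero. Hence $\chi_i'$ and $\xi_i'$ are bounded. Put $F_i=x^2+\chi_i$ and $H_i=x^2+\xi_i$, both of which are $x^2+O(|x|)$. The drift and jump terms of $\cL_i^h$ applied to a Lipschitz function are $O(|h|)$. Therefore
\begin{equation}\label{corr}
\cL_i^hF_i=-2h\mu_ix+h^2\mu_i^2/A_i+O(|h|),\qquad
\cL_i^{\rm loc}H_i=-B_iH_i+O(|x|),
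\end{equation}
where $\cL_i^{\rm loc}$ is the generator under the local rule. Under either rule $Z/z$ is a stochastic exponential whose relative jumps are at most $\kappa$ in size. So $Z$ is positive and has moments of all orders.

\noi\textit{The averaged rule.} Here $E^\theta Z(t)=ze^{-I_t(A)}$, and (\ref{corr}) gives $\cL_i^hF_i=-A_iF_i+O(x)$. A switch changes $F_i(x)$ by $O(x)$. It\^o's formula for $e^{I_t(A)}F_{\theta(t)}(Z(t))$ yields
\[
E^\theta Z(T)^2\le e^{-I_T(A)}\big[z^2+Cz(1+T+n(T))\big].
\]
With Lemma 2.1, this proves the first claim of (b) and the upper bound for $V_T$ in (a).

\noi\textit{The rest of (a).} Under the local rule $E^\theta Z(t)\le z$. The same calculation with $H_i$ gives
$E^\theta Z(T)^2=z^2e^{-I_T(B)}+O\big(z(1+T+n(T))\big)$, and the limit for $L_T$ follows.

Minimizing over $h$ in (\ref{corr}) gives $\cL_i^hF_i\ge-A_i(|x|+C)^2$. Given $0<\varepsilon<1$, take $C_\varepsilon$ so large that $\Phi_i=F_i+C_\varepsilon$ lies between $(1\pm\varepsilon)(x^2+C_\varepsilon)$ and satisfies $\cL_i^h\Phi_i\ge-(A_i+\varepsilon)\Phi_i$. Lemma 3.1(i) gives
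\[
(1+\varepsilon)(V_T(z)+C_\varepsilon)\ge(1-\varepsilon)z^2\,
E\Big[\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{n(T)}e^{-I_T(A)-\varepsilon T}\Big].
\]
Divide by $z^2$, let $z\to\infty$, and then let $\varepsilon\to0$.

\noi\textit{The local rule in (b).} Put $q=\mu_i/v_i$. For $x>0$ we have $\cL_i^{\rm loc}x^p=\varphi(p)x^p$, where
\[
\varphi(p)=-pk_i+\tfrac12p(p-1)\sigma_i^2q^2+\int[(1-qg_i)^p-1+pqg_i]\,d\nu.
\]
Now $\varphi(1)=\varphi(2)=-k_i$ and $\varphi''\ge\sigma_i^2q^2$. Hence $\varphi(3/2)\le-k_i-c_0$ for a constant $c_0>0$. Jumps from $x$ land in $[(1-\kappa)x,(1+\kappa)x]$, so for $x\ge1$
\[
\cL_i^{\rm loc}(x^{-1/2}\xi_i)=(k_i-B_i)x^{3/2}+O(x^{1/2}).
\]
Let $\Phi_i(x)=H_i(x)\big(1-\sqrt{x_*/x}\big)$. For all large $x_*$ and all $x\ge x_*$,
\[
(\cL_i^{\rm loc}+B_i)\Phi_i\ge-Cx+\sqrt{x_*}\,(c_0x^{3/2}-Cx^{1/2})\ge0.
\]
On $[x_*,\infty)$ we have $0\le\Phi_i\le2x^2$ and $\Phi_j\ge e^{-\delta}\Phi_i$, with $\delta=O(1/x_*)$. Also $\Phi_i\ge1$ on $[2x_*,\infty)$ and $\Phi_i\le0$ on $[(1-\kappa)x_*,x_*]$.

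Let $\tau$ be the first time that $Z\ge2x_*$, and $\tau'$ the first later time that $Z\le x_*$. Given $\theta$, the event $\tau\le1$ has probability at least some $p_0>0$ that does not depend on the path of $\theta$. Indeed, given that $N$ has no jump in $[0,1]$, $\log Z$ has bounded drift and a variance rate bounded below, so the claim follows by time change to Brownian motion.

As in Lemma 3.1, $e^{\delta n(t)+I_t(B)}\Phi_{\theta(t)}(Z(t))$ is a submartingale between $\tau$ and $\tau'$, and it is nonpositive at $\tau'$. Therefore, for $T\ge1$,
\[
2E^\theta Z(T)^2\ge p_0\,e^{-\delta n(T)-I_T(B)}.
\]
Apply Lemma 2.1. Since $\delta$ can be made arbitrarily small, $L_T(z)\gtrsim D_T(B)$.\qed

\section{Long run behaviour of the value function}

In this section the coefficients do not depend on $x$ outside a bounded interval. Then $A_i=B_i$ is the value of $k_i$ far from the target. By Theorem 4.2 the local rule does no better than $D_T(A)$, however good the market is near the target. We ask how much better an arbitrary portfolio can do. Define
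\begin{equation}\label{entropy}
\cE_i(x)=\max_{\eta\in\R}\Big\{\eta\mu_i(x)-\tfrac12\eta^2\sigma_i^2
-\int_\Gamma\big(e^{-\eta g_i(x,\gamma)}-1+\eta g_i(x,\gamma)\big)\nu(d\gamma)\Big\}.
\end{equation}
This continuous function is the entropy rate of the minimal entropy martingale measure for the coefficients frozen at $(x,i)$, see \cite{FM}. Without jumps it equals $k_i(x)/2$.

\noi{\bf Theorem 5.1} \textit{Assume (A1) and (A2), and let the coefficients be independent of $x$ outside a bounded interval.}

\noi\textit{(a) For $z>0$ put $\cE_i^-=\min_{0\le x\le z}\cE_i(x)$ and $\cE_i^+=\max_{x\ge z}\cE_i(x)$. Then}
\begin{equation}\label{twosided}
D_T(A\vee\cE^+)\lesssim V_T(z)\lesssim\min\{D_T(A),D_T(\cE^-)\}.
\end{equation}
\textit{In particular, suppose that each $\cE_i$ is nonincreasing on $[0,\infty)$, and that either $\cE_i(z)\ge A_i$ for all $i$ or $\cE_i(z)\le A_i$ for all $i$. Then $V_T(z)\approx D_T(A\vee\cE(z))$.}

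\noi\textit{(b) Suppose that $k_i(x)=m_ik(x)$ for $x\ge0$, with constants $m_i>0$. Let $k^\infty$ be the eventual value of $k$, and define $R$ by (\ref{rate}). There are $\kappa_0,C_0>0$, depending only on the function $k$, such that for $\kappa\le\kappa_0$ and all $z>0$}
\[
D_T\big((1+C_0\kappa)R(z)\,m\big)\lesssim V_T(z)\lesssim D_T\big((1-C_0\kappa)R(z)\,m\big).
\]
\textit{In particular, $V_T(z)\approx D_T(R(z)\,m)$ when there are no jumps.}

Part (b) needs no monotonicity. The derivative in (\ref{rate}) exists because $\widehat K$ is locally affine where it exceeds $K$, and is differentiable where it touches the $C^1$ function $K$. The new upper bounds come from portfolios that keep the shortfall below a barrier $b$, which the following lemma constructs.

\noi{\bf Lemma 5.2} \textit{Let $b>z$, and let $J\supset[0,b)$ be an open interval with right endpoint $b$. Let $u\in C^1(J)$ be positive, with $u(b-)=0$ and $-\ell\le u'\le1$ for some $\ell\ge1$. Put $\Psi(x)=\exp\int_0^xdy/u(y)$. Let $\eta_i$ be Lipschitz on $[0,b]$, with $\sup|\eta_ig_i|<1/\ell$. Suppose that for $x\in[0,b)$ the points $x-\eta_iug_i$ lie in $J$ and $\cL_i^{\eta_iu}\Psi\le-c_i\Psi$. Then $V_T(z)\le CD_T(c)$.}

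\noi\textit{Proof} Since $\Psi''=\Psi(1-u')/u^2$, the function $\Phi=\Psi-1$ is convex, and $\Phi(0)=0$. On $[0,b)$ put $\omega=\Phi/\Psi\in[0,1]$. Use the feedback $h_i=\eta_i\omega u$ there, and $h_i=0$ elsewhere. We have
\[
\omega u=\Phi/\Phi'\le\min\{x,\ell(b-x)\},\qquad (\omega u)'=u'+(1-u')/\Psi.
\]
Thus $h_i$ is Lipschitz and vanishes at $0$ and $b$, so $Z$ cannot reach these points between jumps. Also $|h_ig_i|<\min\{x,b-x\}$ on $(0,b)$, so no jump leaves $(0,b)$. By convexity in $h$,
\[
\cL_i^{h_i}\Phi\le\omega\,\cL_i^{\eta_iu}\Psi\le-c_i\Phi.
\]
Finally $x^2\le b\,u(0)\Phi(x)$ on $(0,b)$, and Lemma 3.1(ii) applies.\qed

\noi\textit{Proof of Theorem 5.1} Theorem 4.2(b) gives $V_T(z)\lesssim D_T(A)$. Four bounds remain.

\noi\textit{Upper bound in (a).} The maximizer $\eta_i(x)$ in (\ref{entropy}) solves
\[
\mu_i=\eta\sigma_i^2+\int g_i(1-e^{-\eta g_i})\,d\nu.
\]
The right side vanishes at $\eta=0$ and has $\eta$-derivative at least $\sigma_i^2$. So $0<\eta_i\le\mu_i/\sigma_i^2$, $\eta_i$ is Lipschitz, and $|\eta_ig_i|\le\kappa$. Take $b>z$, $p>1$ and $u(x)=(b-x)/p$ on $J=(-\infty,b)$. Then $\Psi=(b/(b-x))^p$ and
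\[
\frac{\cL_i^{\eta_iu}\Psi}{\Psi}=-\eta_i\mu_i+\tfrac12\Big(1+\frac1p\Big)\eta_i^2\sigma_i^2
+\int\Big[\Big(1+\frac{\eta_ig_i}p\Big)^{-p}-1+\eta_ig_i\Big]d\nu.
\]
This tends to $-\cE_i(x)$ uniformly as $p\to\infty$. Apply Lemma 5.2 with $\ell=1$, and let $p\to\infty$ and $b\downarrow z$.

\noi\textit{Lower bound in (a).} Let the coefficients be constant on $[x_\infty,\infty)$, where $x_\infty>z$. Take $0<a<z$ and $p>4$. Choose a convex $C^2$ function $\psi$ that equals $(x-a)_+^{p/2}$ for $x\le2x_\infty$ and is affine for large $x$. Then $\Phi=\psi^2$ is convex, $\Phi\le Cx^2$ and $\Phi(z)>0$. For $x\le a$ we have $\cL_i^h\Phi\ge0$. For $x>a$ put $u=\Phi/\Phi'$, write $h=\eta u$, and define the concave function
\[
Q_p(\eta)=\eta\mu_i-\tfrac12\Big(1-\frac1p\Big)\eta^2\sigma_i^2
-\int\Big[\Big(1-\frac{\eta g_i}p\Big)_+^p-1+\eta g_i\Big]d\nu.
\]

Convexity of $\psi$ gives $\Phi(x-yu)\ge\Phi(x)(1-y/2)_+^2$ and $\Phi''\ge\Phi/(2u^2)$. Hence $-\cL_i^h\Phi/\Phi\le Q_2(\eta)$. By (A2), $Q_2(\eta)=\eta\mu_i-\eta^2v_i/4$ near $\eta=2\mu_i/v_i$, so $\max Q_2=k_i(x)$. For $x\ge x_\infty$ this equals $A_i$.

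Now let $a<x<x_\infty$, so that $u=(x-a)/p$. The jump term is nonnegative, so $\cL_i^h\Phi\ge0$ unless $0<\eta<4\mu_i/\sigma_i^2$. For such $\eta$ we have $|\eta g_i|\le4$, and the jumps land below $2x_\infty$. Given $\varepsilon>0$, it follows for large $p$ that
\[
-\cL_i^h\Phi/\Phi=Q_p(\eta)\le\cE_i(x)+\varepsilon,
\]
uniformly in $x$ and these $\eta$. Lemma 3.1(i) applies with $\delta=0$ and $c_i=\max\{A_i,\max_{x\ge a}\cE_i(x)+\varepsilon\}$. Letting $a\uparrow z$ and $\varepsilon\downarrow0$ completes the proof of (\ref{twosided}).

\noi\textit{An expansion for (b).} From here on $k=k^\infty$ on $[x_\infty,\infty)$. The constants in (\ref{ureg})--(\ref{quad}) depend only on $k$. Suppose that $\Phi'=\Phi/u$, where $\Phi,u>0$ and
\begin{equation}\label{ureg}
|u'|\le C,\qquad |u'(x-yu(x))-u'(x)|\le C|y|\quad\text{for }|y|\le1/(2C).
\end{equation}
Moving from $x$ to $x-yu(x)$ changes $u$ and $\Phi$ by factors $1+O(|y|)$. Since $\Phi''=\Phi(1-u')/u^2$,
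\[
\Phi''(x-yu(x))=\frac{\Phi(x)}{u(x)^2}\big(1-u'(x)+O(|y|)\big).
\]
If $|\eta|\le C\mu_i/v_i$, then $|\eta g_i|\le C\kappa$. For small $\kappa$, Taylor's formula in the jump term then gives
\begin{equation}\label{expand}
\frac{\cL_i^{\eta u}\Phi}{\Phi}=-\eta\mu_i+\tfrac12\eta^2v_i\big(1-u'+O(\kappa)\big).
\end{equation}

\noi\textit{Upper bound in (b).} Since $A=k^\infty m$, we may assume $R(z)>k^\infty$. Fix $\rho$ with $k^\infty<\rho<\widehat K'(z)/2$. Let $b\le x_\infty$ be the smallest maximizer of $K(x)-2\rho x$ on $[0,\infty)$. The line of slope $2\rho$ through $(b,K(b))$ supports $\widehat K$ at $b$. As $\widehat K'(z)>2\rho$, concavity forces $b>z$. Put
\[
u(x)=\int_x^b\Big(\frac{k(y)}{2\rho}-1\Big)dy,\qquad
\eta_i=\frac{2\rho}{k}\,\frac{\mu_i}{v_i},
\]
reading $k(y)$ as $k(0)$ for $y<0$. By the choice of $b$, $u>0$ on $[0,b)$. Let $J$ be the component of $\{u>0\}$ containing $[0,b)$.

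Condition (\ref{ureg}) holds for $x\in[0,b)$, because $k$ is Lipschitz and $u\le Cx_\infty$ there. Since $1-u'=k/(2\rho)$, (\ref{expand}) gives $\cL_i^{\eta_iu}\Psi\le-(1-C\kappa)\rho m_i\Psi$. For small $\kappa$ the other hypotheses of Lemma 5.2 hold as well, since $u$ is Lipschitz and $|\eta_ig_i|\le C\kappa$. Apply the lemma and let $\rho\uparrow R(z)$.

\noi\textit{Lower bound in (b).} Fix $R(z)<\rho'<\rho<2R(z)$, and let $a$ maximize $K(x)-2\rho'x$ on $[0,\infty)$. The supporting line now has slope greater than $\widehat K'(z)$, so $a<z$. Moreover
\begin{equation}\label{slack}
\int_a^x\Big(1-\frac{k(y)}{2\rho}\Big)dy\ge\Big(1-\frac{\rho'}\rho\Big)(x-a),\qquad x\ge a.
\end{equation}
In particular $k<2\rho$ on some interval $[a,a+\varepsilon_0]$. For $0<\varepsilon<\min\{1,(1-\rho'/\rho)\varepsilon_0\}$ put
\[
u(x)=\int_a^x\min\Big\{1-\frac{k(y)}{2\rho},\ \frac{y-a}\varepsilon\Big\}dy.
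\]
The integrand is positive on $(a,a+\varepsilon_0]$, and $u$ differs from the integral in (\ref{slack}) by at most $\varepsilon$. So $0<u(x)\le x-a$ for all $x>a$.

We check (\ref{ureg}) with a constant independent of $\varepsilon$. Let $|y|\le1/2$. If $x\le a+2\varepsilon$, then $u(x)\le2\varepsilon$, while $u'$ has Lipschitz constant at most $C/\varepsilon$. If $x>a+2\varepsilon$, then $u'=1-k/(2\rho)$ at both points. In that case either $u(x)\le2x_\infty$, or both points lie beyond $x_\infty$.

Let $\Phi(x)=\exp\int_z^xdy/u(y)$ for $x>a$, and $\Phi(x)=0$ for $x\le a$. Just to the right of $a$, $\Phi$ is a multiple of $e^{-2\varepsilon/(x-a)}$, so $\Phi\in C^2(\R)$. It is convex because $u'<1$. For large $x$ we have $u'=1-k^\infty/(2\rho)>1/2$. Hence $\Phi(x)/x^2$ is bounded.

Put $\eta_*=8\rho\mu_i/(v_i\min k)$. For $x>a$ and $|\eta|\le\eta_*$, (\ref{expand}) and $1-u'\ge k/(2\rho)$ give
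\begin{equation}\label{quad}
\frac{\cL_i^{\eta u}\Phi}{\Phi}\ \ge\ -\eta\mu_i+(1-C\kappa)\frac{\eta^2v_ik}{4\rho}\ \ge\ -\frac{\rho m_i}{1-C\kappa}.
\end{equation}
If $C\kappa\le1/2$, the middle expression is nonnegative at $\eta=\pm\eta_*$. By convexity in $h$, $\cL_i^{\eta u}\Phi\ge0$ for $|\eta|\ge\eta_*$. Also $\cL_i^h\Phi\ge0$ for $x\le a$. So Lemma 3.1(i) applies with $\delta=0$ and $c_i=\rho m_i/(1-C\kappa)$. Let $\rho\downarrow R(z)$.\qed

\noi{\bf Remark 5.1} Dynamic programming suggests why a concave majorant appears. The following calculation is formal and is not used above. With one regime and no jumps, the HJB equation is $\partial_TV=-k(z)V_z^2/(2V_{zz})$. Regarding $z$ as a function of $T$ and $y=\log V_z$ turns it into
\[
\partial_Tz=\tfrac12\partial_yK(z)+\tfrac12\partial_y^2K(z).
\]
This is a viscous conservation law, and $\widehat K'/2$ is the wave speed given by Oleinik's entropy condition \cite{Ol}. Travelling waves for other portfolio HJB equations were studied in \cite{IS}.

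\noi{\bf Remark 5.2} For jumps of fixed size we have not found the exact rate when the bounds in (\ref{twosided}) differ. For periodic coefficients, Theorem 4.2(b) bounds the long run gap from below only.

\section{Applications}

In each example $\pi$ is uniform on $\{-1,1\}$ and $g_i$ is odd in $\gamma$. Thus (\ref{class}) holds with $\mu_i=\sigma_i\bar m_i$, and wealth affects only the jump risk. In the first two examples $\lambda=1$, $\sigma_i=0.2$ and $\bar m_i=0.4$ in every regime, and $\kappa=0.8$.

\noi{\bf Jump risk increasing with the shortfall}~~Let $g_i(x,\gamma)=0.4\,\gamma\min\{|x|,1\}$. Then $k_i\ge A_i=0.032$, so Theorems 4.1 and 4.2 give $L_T(z)\approx e^{-0.032T}$ for all $z>0$. The function
\[
\cE(z)=\max_\eta\big\{0.08\eta-0.02\eta^2+1-\cosh(0.4\,\eta\min\{z,1\})\big\}
\]
decreases strictly on $[0,1]$, from $0.08$ to a value below $0.016$. By Theorem 5.1(a),
\[
\lim_{T\to\infty}-\frac1T\log V_T(z)=\max\{0.032,\ \cE(z)\}.
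\]
As the initial wealth varies, the optimal rate takes every value in $[0.032,0.08)$. Near the target it approaches two and a half times the rate of the local rule.

\noi{\bf Periodic jump risk}~~Let $g_i(x,\gamma)=0.4\,\gamma\sin x$. Then $\av{v_i}=0.12$ and $\av{v_i^2}=0.0176$, so $A_i=4/75$ and $B_i=12/275$. The averaged rule is $h=\mu_ix/\av{v_i}$, the classical rule for the mean variance $\av{v_i}$. By Theorem 4.2(b), an investor who ignores the dependence on wealth in this way beats the local rule by a factor at least $e^{8T/825-o(T)}$.

\noi{\bf A threshold for small jumps}~~Let $g_i(x,\gamma)=\sigma_i\gamma s(x)$, where $s$ is Lipschitz and constant outside a bounded interval, and $\sigma_i\sup|s|<1$. Theorem 5.1(b) applies with $m_i=\bar m_i^2$ and $k=1/(1+\lambda s^2)$, provided $\kappa=\max_i\bar m_i\sup|s|$ is small. Suppose that $k\ge k^\infty$ on $\R$, so that $L_T(z)\approx D_T(k^\infty m)$. Since $\widehat K'(0+)=\sup_{x>0}K(x)/x$, the outcome is decided by the condition
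\[
\sup_{x>0}\frac1x\int_0^xk(y)\,dy>2k^\infty.
\]
If it holds, then for small $z$ and small $\kappa$ the ratio $L_T(z)/V_T(z)$ grows exponentially, for every regime process as in Section 2. If it fails, then $R\equiv k^\infty$, and $V_T(z)\gtrsim D_T((1+C_0\kappa)k^\infty m)$ for all $z>0$.

\end{document}
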